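# A Three-Quarters Law for Steganography with a Precover and an Unknown Scene

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multimedia cover is produced by quantizing a real-valued signal called the precover. A sender who holds the precover can hide data in the rounding decisions. This paper determines how much can be hidden when the precover is an arbitrary scene plus Gaussian noise with known covariance $\Sigma$. The scene is known only to the warden, and the KL divergence between the stego and cover distributions must be at most a fixed $\delta$ for every scene. The embedding method is unrestricted. If the eigenvalues of $\Sigma$ are bounded away from zero and infinity, the maximum payload of $n$ elements is $\Theta(n^{3/4})$, so the Square Root Law (SRL) does not apply. If the smallest eigenvalue diverges, the largest is at most $n^{1/2-\eta}$ for some $\eta>0$, and their ratio is subpolynomial, the maximum payload is $(\pi\sqrt{2/3}+o(1))\,\delta^{1/4}\Psi(\Sigma)$ nats for an explicit functional $\Psi$. For stationary noise whose $j$th eigenvalue is of order $(n/j)^\alpha$, $0\le\alpha\le1$, the payload exponent is $\max\{3/4,(1+4\alpha)/(2+4\alpha)\}$. This gives $5/6$ for images with a $1/|\omega|^2$ spectrum, and no Gaussian noise with average variance at most $n^{o(1)}$ allows a larger exponent. Finally, the order $n^{3/4}$ is established for Gibbs fields with uniformly convex energy observed in white Gaussian noise, where a sender without the precover is limited to $O(\sqrt n\ln n)$.

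## I. Introduction

Steganography hides a message in a cover object so that a warden cannot tell whether a message is present. Its basic quantitative problem is to find the largest payload for a given level of detectability. The usual answer is the Square Root Law (SRL), according to which $n$ cover elements carry about $\sqrt n$ bits.

El-Arsh *et al.* [1] sought an analytic form of this law for multimedia. They modeled the cover as a correlated quantized Gaussian vector and added an independent codeword. For a divergence budget $\delta$ they obtained a payload asymptotic to $\sqrt{\delta n}$, with codeword covariance proportional to cover covariance. Their calculation uses the continuous distributions, so neither the quantizer nor the covariance appears in the payload. It also does not cover senders who examine the signal before changing it.

This paper keeps the quantizer and removes the restriction on the sender. The sender has the unquantized signal, as when developing a raw photograph, and may produce the stego object in any way. Because no reliable statistical model of scenes is available, security is required for every scene. The results are as follows.

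1. For well-conditioned Gaussian noise of bounded variance, the maximum payload is $\Theta(n^{3/4})$. The upper and lower constants differ by less than $4.1\%$ when the noise variance is at least one squared quantization step in every direction. They coincide under fine quantization, for variances up to $n^{1/2-\eta}$. No stationarity or Markov structure is needed (Theorem 1).
2. Long-range correlation raises the exponent. It is determined for stationary Gaussian noise with eigenvalues of order $(n/j)^\alpha$, $0\le\alpha\le 1$. It equals $3/4$ up to $\alpha=1/2$ and then increases to $5/6$ (Theorem 2).
3. For a Gibbs field with uniformly convex energy plus white Gaussian noise, the payload is $\Theta(n^{3/4})$ with the precover and $O(\sqrt n\ln n)$ without it (Theorem 3).

The exponent $3/4$ has a simple origin. Randomizing the elements within distance $\Delta$ of a rounding boundary creates entropy of order $n\Delta$. It raises the mean squared rounding error only by order $\Delta^2$, and the warden can detect this only when $\Delta^2$ reaches $n^{-1/2}$. The main work is to show that no method does better, and to reach the bounds for correlated noise.

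Section II reviews earlier work and Section III states the problem. Section IV reduces an arbitrary stegosystem to its rounding error. Section V gives the main results and Section VI the achievability proof. Section VII compares the results with the SRL. Sections VIII and IX interpret and discuss them, and Section X concludes.

## II. Related Work

The KL divergence was introduced as a security measure in [2]. The SRL was proved for Markov covers in [3] and for more general dependent covers in [4]. In covert communication it was proved in [5], and the constant was found for discrete memoryless and Gaussian channels in [6]. Gaussian noise with memory and general memoryless additive noise were treated in [7], [8]. None of these works gives the sender the rounding errors of a quantizer. If the sender knows the cover distribution exactly, a linear payload is possible [9]. That is excluded here by the unknown scene. A warden who knows the scene was also considered in the design of MiPOD [10].

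The use of rounding errors goes back to perturbed quantization [11]. Model-based rules were derived in [12], [13]. The closest earlier schemes are those of Bas [14] and of Giboulot, Bas and Cogranne [15]. They add a Gaussian dither before quantization and measure the payload by the entropy of the rounded output. In [15], as in [1], the added signal has covariance proportional to that of the noise. For white noise, a lower bound of order $n^{3/4}$ follows quickly from such a dither, although we do not know of a place where this is stated. To our knowledge, the converses for arbitrary stegosystems, the optimal constant, and the exponents above $3/4$ are new.

Several tools are borrowed. Averaging over the scene is a Hunt–Stein argument [16] combined with the basic property of dithered quantizers [17]. The converse of Theorem 2 uses chaining of mutual information [18]. The achievability proof uses the leftover hash argument [19] and the fact that distributions with many equal moments are close after Gaussian smoothing, as in [20]. The logistic rounding rule is the Gibbs rule for the familiar cost $1-2|e|$, where $e$ is the rounding error (see [12]).

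## III. System Model and Problem Statement

**Table I. List of Symbols**

| Symbol | Meaning |
|---|---|
| $\theta$, $Z$ | Scene and noise, in $\mathbb R^n$ |
| $X=\theta+Z$ | Precover |
| $[X]$, $S$ | Cover and stego objects, in $\mathbb Z^n$ |
| $P_\theta$, $Q_\theta$ | Distributions of $[X]$ and $S$ |
| $U=[X]-X$, $W=S-X$ | Cover and stego rounding errors |
| $M=W-U$ | Integer embedding changes |
| $\lambda_1\ge\dots\ge\lambda_n$ | Eigenvalues of $\Sigma$ |
| $\tilde\Sigma$ | $\Sigma+I/12$ |

The quantization step is one, and $[\cdot]$ rounds each element to the nearest integer. Except in Sections IV and VII, $Z\sim\mathcal N(0,\Sigma)$. The noise distribution is known to all parties. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Logarithms are natural, and $C$ denotes constants independent of $n$. The noise is *stationary* if the elements are indexed by a discrete torus and $\Sigma_{ij}$ depends only on $i-j$.

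### A. Problem Statement

A message is uniform on $\{1,\dots,L\}$. The sender and receiver share a random key of any size. The message, key and precover are independent. The sender maps them, possibly at random, to $S\in\mathbb Z^n$. The receiver estimates the message from $S$ and the key. Neither map depends on $\theta$. We require, for every $\theta\in\mathbb R^n$,

$$
\mathcal D(Q_\theta\|P_\theta)\le\delta,\qquad \Pr{}_\theta(\text{decoding error})\le\varepsilon. \tag{1}
$$

By convexity, (1) then holds for every distribution of scenes. By Pinsker's inequality, the two error probabilities of any detector sum to at least $1-\sqrt{\delta/2}$.

Throughout, $\delta>0$ is fixed. A payload $R_n$ is *achievable* if, for all large $n$, some stegosystem satisfies (1) with $\ln L\ge R_n$ and $\varepsilon=\varepsilon_n\to0$. The problem is to find the largest achievable payload.

We repeatedly use the Donsker–Varadhan inequality

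$$
\mathbb E_Q F\le\mathcal D(Q\|P)+\ln\mathbb E_P e^{F}. \tag{2}
$$

## IV. Stochastic Model of the Rounding Error

Fix $n$ and a stegosystem satisfying (1). Draw $\theta$ uniformly from $[0,V)^n$, where $V$ is an integer. Then $U$ is uniform on $[-\frac12,\frac12]^n$ and independent of $Z$. Put $\tilde Z=Z+U$. Terms that vanish as $V\to\infty$ are written $o_V(1)$. Since $V$ is chosen after $n$, they can be made as small as needed.

**Lemma 1.** *Suppose $\mathbb EZ=0$ and $\mathbb Ee^{b|Z|^2}<\infty$ for some $b>0$. Then*

$$
(1-\varepsilon)\ln L-\ln2\le H(M\mid U), \tag{3}
$$

*and for every matrix $B\succeq0$,*

$$
\mathbb E\,W^TBW-\frac{\operatorname{tr}B}{12}\le\delta+\ln\mathbb E\,e^{\tilde Z^TB\tilde Z-\mathbb E\tilde Z^TB\tilde Z}+o_V(1). \tag{4}
$$

*If $Z\sim\mathcal N(0,\Sigma)$ and $\mu=\|B^{1/2}\tilde\Sigma B^{1/2}\|<\frac12$, the logarithm in (4) is at most $\operatorname{tr}(B\tilde\Sigma B\tilde\Sigma)/(1-2\mu)$.*

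*Proof.* Let $J$ be the message. It is independent of the key and $X$, so Fano's inequality bounds the left side of (3) by
$$
I(J;S\mid\text{key},X)\le H(M\mid X)\le H(M\mid U).
$$

We have $S-\theta=Z+W$ and $[X]-\theta=\tilde Z$. By convexity, the divergence between the laws of these vectors is at most $\delta$. Hence (2) gives
$$
\mathbb E(Z+W)^TB(Z+W)\le\delta+\ln\mathbb Ee^{\tilde Z^TB\tilde Z}.
$$
Taking $B$ to be a small multiple of $I$ shows that $\mathbb E|W|^2$ is bounded uniformly in $V$.

With probability tending to one, $X$ lies inside the box at distance at least $\sqrt V$ from its boundary. Given such an $X$, the law of $Z$ is its prior conditioned on a set containing $(-\sqrt V,\sqrt V)^n$. Thus $\mathbb E[Z\mid X]\to0$ in probability, and in $L^2$ by uniform integrability. Since $W$ and $Z$ are independent given $X$, we get $\mathbb EZ^TBW=o_V(1)$. Together with $\mathbb E\tilde Z^TB\tilde Z=\mathbb EZ^TBZ+\operatorname{tr}B/12$, this gives (4).

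For Gaussian $Z$, the inequality $\sinh(y)/y\le e^{y^2/6}$ gives $\mathbb Ee^{x^T\tilde Z}\le e^{x^T\tilde\Sigma x/2}$. Averaging over $x\sim\mathcal N(0,2B)$ yields
$$
\mathbb Ee^{\tilde Z^TB\tilde Z}\le\det(I-2B^{1/2}\tilde\Sigma B^{1/2})^{-1/2}.
$$
Now use $-\frac12\ln(1-2x)\le x+x^2/(1-2x)$ and $\mathbb E\tilde Z^TB\tilde Z=\operatorname{tr}B\tilde\Sigma$. ∎

The next lemma bounds entropy by excess rounding error. Let $\langle u\rangle$ be the distance from $u$ to $\mathbb Z$. For $t>0$ define the nonnegative periodic function
$$
\ell_t(u)=\ln\sum_{m\in\mathbb Z}e^{-t\left((u+m)^2-\langle u\rangle^2\right)}.
$$

**Lemma 2.** *We have $\int_0^1\ell_t\le\pi^2/(12t)$, and $\ell_t\le1$ for $t\ge1$. For every integer random variable $M_0$ and real $u$,*

$$
H(M_0)\le t\,\mathbb E\left[(u+M_0)^2-\langle u\rangle^2\right]+\ell_t(u). \tag{5}
$$

*Consequently, with $k_i=\mathbb EW_i^2-\frac1{12}\ge0$,*

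$$
H(M\mid U)\le\frac{\pi}{\sqrt3}\sum_i\sqrt{k_i}. \tag{6}
$$

*Proof.* Let $|u|\le\frac12$. For $m\ge1$ we have $(u\pm m)^2-u^2=\sum_{l=1}^m(2l-1\pm2u)$. Therefore every term of $e^{\ell_t(u)}$ occurs in the expansion of
$$
\prod_{l\ge1}\left(1+e^{-t(2l-1+2u)}\right)\left(1+e^{-t(2l-1-2u)}\right).
$$
The integral over $u$ of the logarithm of this product is $\int_0^\infty\ln(1+e^{-tx})\,dx=\pi^2/(12t)$. For $t\ge1$,
$$
e^{\ell_t}\le1+\sum_{m\ge1}\left(e^{-m^2}+e^{-m(m-1)}\right)<e.
$$

Inequality (5) says that the divergence of $M_0$ from the distribution proportional to $e^{-t(u+m)^2}$ is nonnegative. It gives $H(M_i\mid U_i)\le tk_i+\pi^2/(12t)$. Optimizing $t$ and summing over $i$ gives (6). ∎

## V. Main Results

The lower bounds use the following proposition, which is proved in Section VI. Let $\varphi$ be the $\mathcal N(0,\tau)$ density and
$$
\rho(\tau)=\min_z\sum_{s\in\mathbb Z}\varphi(s-z).
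$$
This function is positive and nondecreasing. Poisson summation gives $1-2\sum_{l\ge1}e^{-2\pi^2\tau l^2}\le\rho(\tau)\le1$, so $\rho(\tau)>1-10^{-8}$ for $\tau\ge1$.

**Proposition 1.** *Fix $\tau_0,\eta>0$. Let $\Sigma\succeq\tau I$ with $\tau=\tau_n\ge\tau_0$. Suppose the matrices $K\succeq0$ satisfy*
$$
\|K\|\le n^{-\eta},\qquad\max_iK_{ii}\le\tau n^{-1/3-\eta},\qquad\sum_i\sqrt{K_{ii}}\to\infty,
$$
*and $\limsup_n\|\Sigma^{-1/2}K\Sigma^{-1/2}\|_F^2<4\delta$. Then $c\,\rho(\tau)\sum_i\sqrt{K_{ii}}$ is achievable for every $c<\pi/\sqrt3$.*

### A. The Three-Quarters Law

Define $c_*=\pi\sqrt{2/3}$ and

$$
\Psi(\Sigma)=\min_{\beta_1,\dots,\beta_n>0}\Big(\sum_i\frac1{\beta_i}\Big)^{1/2}\Big(\sum_{i,j}\beta_i\beta_j\,(\Sigma_{ij})^2\Big)^{1/4}. \tag{7}
$$

Appendix B shows that

$$
\sqrt{\lambda_n}\,n^{3/4}\le\Psi(\Sigma)\le\sqrt{\lambda_1}\,n^{3/4},\qquad
1\le\frac{\Psi(\tilde\Sigma)}{\Psi(\Sigma)}\le\Big(1+\frac1{12\lambda_n}\Big)^{1/2}. \tag{8}
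$$

**Theorem 1.** *Fix $\tau_0,\eta>0$. Suppose $\lambda_n\ge\tau_0$, $\lambda_1\le n^{1/2-\eta}$ and $\kappa:=\lambda_1/\lambda_n=n^{o(1)}$.*

1. *Every achievable payload is at most $(1+o(1))\,c_*\delta^{1/4}\Psi(\tilde\Sigma)$.*
2. *A payload of $(1-o(1))\,\rho(\lambda_n)\,c_*\delta^{1/4}\Psi(\Sigma)$ is achievable.*

*In particular, if also $\lambda_n\to\infty$, the maximum payload is*

$$
(1+o(1))\;\pi\sqrt{2/3}\;\delta^{1/4}\,\Psi(\Sigma). \tag{9}
$$

*Proof.* For part 1), take a minimizer $\beta$ for $\Psi(\tilde\Sigma)$ and put $B=\operatorname{diag}\beta$. Scale it so that $\operatorname{tr}(B\tilde\Sigma B\tilde\Sigma)=\delta$. By Appendix B, $\mu\le\kappa^2\sqrt{\delta/n}\to0$. Lemma 1 then gives $\sum_i\beta_ik_i\le2\delta+o(1)$. From (6) and the Cauchy–Schwarz inequality,
$$
H(M\mid U)\le\frac\pi{\sqrt3}\,(2\delta+o(1))^{1/2}\Big(\sum_i\frac1{\beta_i}\Big)^{1/2}=(1+o(1))\,c_*\delta^{1/4}\Psi(\tilde\Sigma).
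$$
Part 1) follows from (3).

For part 2), take a minimizer for $\Psi(\Sigma)$, scaled so that $\operatorname{tr}(B\Sigma B\Sigma)=\delta$, and set

$$
K=2\,\Sigma B\Sigma. \tag{10}
$$

Then $\|\Sigma^{-1/2}K\Sigma^{-1/2}\|_F^2=4\delta$. The optimality condition (23) in Appendix B gives $\sum_i\sqrt{K_{ii}}=\sqrt2\,\delta^{1/4}\Psi(\Sigma)$. The bound (24) gives $\|K\|\le2\kappa^2\lambda_1\sqrt{\delta/n}$, which is at most $n^{-\eta+o(1)}$ and also at most $\lambda_nn^{-1/2+o(1)}$.

Proposition 1, with $\tau=\lambda_n$ and a smaller $\eta$, therefore applies to $(1-\zeta)K$ for every fixed $\zeta\in(0,1)$. Letting $\zeta\to0$ and $c\to\pi/\sqrt3$ slowly with $n$ proves part 2). Equation (9) follows from (8). ∎

### B. Long-Range Correlation

**Theorem 2.** *Let $0\le\alpha\le1$ and*
$$
\gamma=\max\Big\{\frac34,\ \frac{1+4\alpha}{2+4\alpha}\Big\}.
$$

1. *If $\lambda_j\le n^{o(1)}(n/j)^\alpha$ uniformly in $j$, every achievable payload is at most $n^{\gamma+o(1)}$.*
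2. *If the noise is stationary, $\lambda_n\ge\tau_0>0$, and $\lambda_j\ge n^{-o(1)}(n/j)^\alpha$ uniformly in $j$, a payload of $n^{\gamma-o(1)}$ is achievable.*

*In particular, whenever $\operatorname{tr}\Sigma\le n^{1+o(1)}$, every achievable payload is at most $n^{5/6+o(1)}$.*

*Proof.* The last statement is part 1) with $\alpha=1$, because $\lambda_j\le\operatorname{tr}\Sigma/j$. For $\alpha<\frac12$, part 1) follows from the case $\alpha=\frac12$, and part 2) follows from Proposition 1 with $K=\tau_0\sqrt{\delta/n}\,I$. So let $\alpha\ge\frac12$ and $D=n^{2\alpha/(1+2\alpha)}$. Then $n^\alpha=D^{\alpha+1/2}$ and $\sqrt{nD}=n^\gamma$.

For part 2), let $\Pi$ project onto the $\lceil D\rceil$ Fourier modes with the largest eigenvalues, together with their conjugates. It is a real matrix with constant diagonal of order $D/n\le n^{-1/3}$. Put $K=n^{-2\eta}\Pi$ for a small $\eta>0$. Then
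$$
\|\Sigma^{-1/2}K\Sigma^{-1/2}\|_F^2\le n^{-4\eta+o(1)}D\,(D/n)^{2\alpha}=n^{-4\eta+o(1)}.
$$
Proposition 1 with $\tau=\tau_0$ gives a payload of order $n^{\gamma-\eta}$. Now let $\eta\to0$ slowly.

For part 1), the bound (6) is too weak, because $W$ may have a large component along the leading eigenvectors. We remove that component first. Write $x\lesssim y$ for $x\le n^{o(1)}y$.

*Step 1: energy in each band.* Let $r=\lfloor\log_2D\rfloor$. For $1\le l\le r$, let $\Pi_l$ project onto the eigenvectors with $2^{l-1}\le j<2^l$. Let $\Pi_\infty$ project onto the remaining ones. For each such projection $\Pi$, Lemma 1 with $B=\Pi/(4\|\Pi\tilde\Sigma\|_F)$ gives
$$
\mathbb E|\Pi W|^2\le\tfrac1{12}\operatorname{rank}\Pi+C\|\Pi\tilde\Sigma\|_F.
$$
The hypothesis gives $\|\Pi_l\tilde\Sigma\|_F\lesssim2^{l/2}(n/2^l)^\alpha$ and $\|\Pi_\infty\tilde\Sigma\|_F\lesssim D$. Since $2^l\le D$,

$$
2^l\,\mathbb E|\Pi_lW|^2\lesssim D^2,\qquad\mathbb E|\Pi_\infty W|^2-\frac n{12}\lesssim D. \tag{11}
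$$

Let $A_l$ be $\Pi_lW$ with its coordinates in the eigenbasis rounded to multiples of $n^{-2}$. Put $\bar A_l=A_1+\dots+A_l$ and $\bar A=\bar A_r$. An integer variable with polynomially bounded second moment has entropy $O(\ln n)$. Hence

$$
H(A_1,\dots,A_l)\le C2^l\ln n,\qquad\mathbb E|W-\bar A|^2-\frac n{12}\lesssim D. \tag{12}
$$

*Step 2: the offset $\bar A$ barely reduces the rounding error.* Let $\Phi(x)=\sum_i\langle x_i\rangle^2$. For fixed vectors $x$ and $x'$, the difference $\Phi(U-x)-\Phi(U-x-x')$ is a sum of independent zero-mean terms. The $i$th term has modulus at most $|x_i'|$. By Hoeffding's lemma, the moment generating function of the difference is at most $e^{t^2|x'|^2/2}$.

Apply (2) to the joint law of $U$ and $(A_1,\dots,A_l)$ against the product of their marginals. For every $t>0$ this gives
$$
t\,\mathbb E\left[\Phi(U-\bar A_{l-1})-\Phi(U-\bar A_l)\right]\le H(A_1,\dots,A_l)+\tfrac12t^2\,\mathbb E|A_l|^2.
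$$
After optimizing $t$, (11) and (12) show that the expectation on the left is $\lesssim D$. Sum over the $r=O(\ln n)$ levels and use $\mathbb E\Phi(U)=n/12$. With (12), we obtain

$$
\mathbb E\left[|W-\bar A|^2-\Phi(U-\bar A)\right]\lesssim D. \tag{13}
$$

*Step 3: entropy.* Condition on $(U,\bar A)$ and apply (5) to each $M_i$ with $u=U_i-\bar A_i$. For $t\ge1$,
$$
H(M\mid U)\le H(\bar A)+t\,\mathbb E\left[|W-\bar A|^2-\Phi(U-\bar A)\right]+\mathbb E\sum_i\ell_t(U_i-\bar A_i).
$$
By (2), the last term is at most $H(\bar A)+n\ln\int_0^1e^{\ell_t}$. Since $e^{\ell_t}\le1+2\ell_t$, this is at most $H(\bar A)+2n/t$. Taking $t=\sqrt{n/D}$ and using (12) and (13) gives $H(M\mid U)\lesssim\sqrt{nD}$. Part 1) follows from (3). ∎

## VI. Achievability

This section proves Proposition 1. Sending $[X+N]$ with $N\sim\mathcal N(0,K)$ would be secure, but its entropy can be far too small. A small dither confined to $D$ dimensions produces at most $(n+1)^D$ roundings of a given precover, whereas Theorem 2 needs entropy near $\sqrt{nD}$.

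We therefore imitate $[X+N]$ without drawing $N$. The sender maintains a posterior distribution for a fictitious $N$ and uses a fresh dither for each element. The posterior is updated with a likelihood that reveals little about $N$ but has many of the moments of the true one. The first property preserves entropy, and the second gives security.

### A. The Rounding Rule

Let $h$ be the binary entropy function. A logistic variable $\xi$ of unit variance has
$$
c_\xi:=\int h(\Pr(\xi>x))\,dx=\pi/\sqrt3.
$$
By clipping and rescaling it, fix a bounded symmetric $\xi$ of unit variance with $c_\xi>c$. Constants below may depend on $\xi$ and $\tau_0$.

Let $a=\max_i\sqrt{K_{ii}}\,\ln n$, so that $a\le n^{-\eta/2}\ln n$. Let $\nu$ be $\mathcal N(0,K)$ conditioned on the cube $[-a,a]^n$. The discarded probability is at most $2ne^{-(\ln n)^2/2}$.

For a constant or random $Y$ with $|Y|\le\frac14$, define
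$$
f_Y(w)=\Pr\left(-\tfrac12\le w-Y<\tfrac12\right).
$$
This is the density of $Y$ plus an independent uniform rounding error. It equals one on $I_0=(-\frac14,\frac14)$, and

$$
\sum_{s\in\mathbb Z}f_Y(s-x)=1\quad\text{for all }x. \tag{14}
$$

Put $d=\lceil5\ln n/\ln\ln n\rceil$. For $|y|\le a$, let $g_y$ be the function that vanishes outside $I_0$, is a polynomial of degree at most $d$ on $I_0$, and has the same moments of orders $0,\dots,d$ as $f_y-f_0$. In terms of the orthonormal Legendre polynomials $\mathcal L_l$ of $I_0$,
$$
g_y=\sum_{l\le d}\mathcal L_l\int\mathcal L_l\,(f_y-f_0),\qquad
\partial_yg_y=\sum_{l\le d}\left(\mathcal L_l(y+\tfrac12)-\mathcal L_l(y-\tfrac12)\right)\mathcal L_l
$$
on $I_0$. Since $|\mathcal L_l|\le C^{l+1}$ on $[-1,1]$, there is $\Lambda=e^{O(d)}=n^{o(1)}$ such that

$$
|\partial_yg_y|\le\Lambda,\qquad|g_y|\le\Lambda a=o(1). \tag{15}
$$

We now define densities recursively, starting from $\nu_1=\nu$. Given $w_1,\dots,w_{i-1}$, let $N_i'$ have the law of the $i$th coordinate under $\nu_i$, and let $v_i$ be its variance. Set

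$$
\begin{aligned}
Y_i&=\mathbb EN_i'+\sqrt{v_i}\,\xi,\qquad m_i=f_{Y_i},\\
q_i(w\mid y_i)&=m_i(w)+g_{y_i}(w)-\mathbb E\,g_{N_i'}(w),\\
\nu_{i+1}(dy)&=\frac{q_i(w_i\mid y_i)}{m_i(w_i)}\,\nu_i(dy).
\end{aligned}\tag{16}
$$

If $m_i(w_i)=0$, put $\nu_{i+1}=\nu$. For large $n$ we have $|Y_i|\le Ca\le\frac14$. By (15), $q_i\ge\frac12$ on $I_0$, and $q_i=m_i$ elsewhere. Thus $q_i(\cdot\mid y_i)$ is a probability density. Its average under $\nu_i$ is $m_i$, so $\nu_{i+1}$ is a probability measure. By induction,

$$
f(w):=\prod_im_i(w_i)=\int\prod_iq_i(w_i\mid y_i)\,\nu(dy). \tag{17}
$$

The rounding rule is $Q(s\mid x)=f(s-x)$. Summing over $s_n,\dots,s_1$ in turn and using (14) shows that it is a probability distribution for every $x$. It does not depend on $\theta$.

Write $Z=Z_0+Z_1$, where $Z_1\sim\mathcal N(0,\tau I)$ is independent of $Z_0$. We condition on $z=\theta+Z_0$. All estimates below are uniform in $z$.

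### B. Undetectability

Fix $y\in[-a,a]^n$. Let $G_i(w)$ be the sequence $(\varphi(s-z_i-w))_{s\in\mathbb Z}$, and write $G_i[q]=\int G_i(w)q(w)\,dw$. Then $p_i=G_i[f_{y_i}]$ is the law of $[z_i+Z_{1,i}+y_i]$. Equip sequences with the inner product $(x,x')_i=\sum_sx(s)x'(s)/p_i(s)$ and its norm. Appendix A shows that

$$
\frac{\|G_i^{(l)}(w)\|_i}{l!}\le\Big(\frac C{l\tau}\Big)^{l/2}\qquad(|w|\le1,\ l\ge1). \tag{18}
$$

The function $e_y=g_y-f_y+f_0$ is supported in $[-1,1]$, has $L^1$ norm at most $3$, and has vanishing moments up to order $d$. By Taylor's theorem and (18), $\|G_i[e_y]\|_i\le n^{-5/2+o(1)}$ for all $|y|\le a$.

The variables $Y_i$ and $N_i'$ have the same mean and variance and are bounded by $Ca$. Expanding to second order about the uniform rounding error gives $\|G_i[f_{Y_i}-f_{N_i'}]\|_i\le Ca^3\tau^{-3/2}$. This is $o(n^{-1/2})$ by the assumption on $\max_iK_{ii}$.

From (16),
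$$
q_i(\cdot\mid y_i)-f_{y_i}=(f_{Y_i}-f_{N_i'})+(e_{y_i}-\mathbb Ee_{N_i'}).
$$
The entries of $G_i[f_{Y_i}-f_{N_i'}]$ sum to zero by (14). Also $|\sum_sx(s)|\le\|x\|_i$ for every sequence $x$. So, for every history $w_1,\dots,w_{i-1}$,

$$
\|G_i[q_i]-p_i\|_i=o(n^{-1/2}),\qquad\Big|\sum_sG_i[q_i](s)-1\Big|\le n^{-2}. \tag{19}
$$

If $q_i$ and $q_i'$ correspond to any two histories, (19) implies $(G_i[q_i],G_i[q_i'])_i\le1+o(1/n)$.

By (17), the law of $S$ given $z$ is $\int Q_y\,\nu(dy)$, where
$$
Q_y(s)=\int\prod_i\varphi(s_i-z_i-w_i)\,q_i(w_i\mid y_i)\,dw.
$$
With $P_y=\prod_ip_i$,
$$
\sum_s\frac{Q_y(s)^2}{P_y(s)}=\iint\prod_i\big(G_i(w_i),G_i(w_i')\big)_i\;q_i(w_i\mid y_i)\,q_i'(w_i'\mid y_i)\,dw\,dw'.
$$
All factors are nonnegative. Integrating the pairs $(w_i,w_i')$ from $i=n$ down to $i=1$ bounds this expression by $(1+o(1/n))^n=1+o(1)$.

Let $Q_\theta'$ be the law of $[\theta+Z+N]$ with $N\sim\nu$. Averaging over $y$ and $Z_0$, and using the joint convexity of $(x,x')\mapsto x^2/x'$, we obtain
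$$
\mathcal D(Q_\theta\|Q_\theta')\le\ln\sum_s\frac{Q_\theta(s)^2}{Q_\theta'(s)}=o(1).
$$
For fixed $t>0$, applying (2) to $t\ln(Q_\theta'/P_\theta)$ gives

$$
\mathcal D(Q_\theta\|P_\theta)\le\Big(1+\frac1t\Big)\mathcal D(Q_\theta\|Q_\theta')+\frac1t\ln\sum_s\frac{Q_\theta'(s)^{1+t}}{P_\theta(s)^t}. \tag{20}
$$

We have $\nu\le(1+o(1))\,\mathcal N(0,K)$ as measures. By data processing, the sum in (20) is at most $1+o(1)$ times the corresponding integral for $\mathcal N(0,\Sigma+K)$ and $\mathcal N(0,\Sigma)$. Let $\mu_j\le2\sqrt\delta$ be the eigenvalues of $\Sigma^{-1/2}K\Sigma^{-1/2}$. For $t\le1/(4\sqrt\delta)$, that integral is
$$
\prod_j(1+\mu_j)^{-t/2}(1-t\mu_j)^{-1/2}\le\exp\Big(\frac{t(1+2t)}4\sum_j\mu_j^2\Big).
$$
Since $\limsup\sum_j\mu_j^2<4\delta$, a small fixed $t$ gives $\mathcal D(Q_\theta\|P_\theta)\le\delta$ for all $\theta$ and all large $n$.

### C. Entropy of the Rounding

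Given $z$, the elements of $X$ are independent. So, given the past, $W_i=S_i-X_i$ has density $m_i\vartheta_i$, where
$$
\vartheta_i(w)=\sum_s\varphi(s-z_i-w),\qquad\rho(\tau)\le\vartheta_i\le C.
$$

We first show that $v_i$ stays close to $K_{ii}$. If $K_{ii}=0$ then $v_i=0$, so assume $K_{ii}>0$. Let $F$ be either $F_1(y)=y_i/\sqrt{K_{ii}}$ or $F_2=F_1^2-1$. Let $\psi(w_1,\dots,w_{i-1})$ be the sign of $\nu_i(F)=\int F\,d\nu_i$. By (16),
$$
\mathbb E|\nu_i(F)|=\int F\,\Gamma\,d\nu,\qquad\Gamma(y)=\int\psi(w)\prod_{j<i}q_j(w_j\mid y_j)\,\vartheta_j(w_j)\,dw.
$$
By (19), each factor $q_j\vartheta_j$ has integral $1+O(n^{-2})$. Normalizing these factors gives a function $\tilde\Gamma=\Gamma+O(1/n)$ with $|\tilde\Gamma|\le1$.

By (15), replacing $y_j$ with $y_j'$ changes the logarithm of the $j$th normalized factor by at most $4\Lambda|y_j-y_j'|$. Two distributions whose log-likelihood ratio is bounded in modulus by $b$ have divergence at most $b^2/2$, by Hoeffding's lemma. The chain rule and Pinsker's inequality now give
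$$
|\tilde\Gamma(y)-\tilde\Gamma(y')|\le4\Lambda|y-y'|.
$$
Extend $\tilde\Gamma$ to $\mathbb R^n$ by projecting onto the cube, which preserves this bound.

Let $N\sim\mathcal N(0,K)$, and let $K_i$ be the $i$th column of $K$. Then $N^\perp=N-N_iK_i/K_{ii}$ is independent of $N_i$, so $\mathbb EF(N)\tilde\Gamma(N^\perp)=0$. Since $|K_i|^2\le\|K\|K_{ii}$,
$$
|\mathbb EF(N)\tilde\Gamma(N)|\le4\Lambda\frac{|K_i|}{K_{ii}}\,\mathbb E|N_iF(N)|\le C\Lambda\sqrt{\|K\|}=o(1).
$$
Replacing the Gaussian law by $\nu$, and $\tilde\Gamma$ by $\Gamma$, changes this by $o(1)$. Hence $\mathbb E|\nu_i(F)|=o(1)$ uniformly in $i$. Because $v_i/K_{ii}=1+\nu_i(F_2)-\nu_i(F_1)^2$,

$$
\mathbb E\left(\sqrt{K_{ii}}-\sqrt{v_i}\right)_+=o\big(\sqrt{K_{ii}}\big),\qquad\mathbb Ev_i\le(1+o(1))K_{ii}. \tag{21}
$$

Now $-\ln Q(S\mid X)=\sum_i-\ln m_i(W_i)$. The two edges of $m_i$ have complementary profiles, so $-\int m_i\ln m_i=c_\xi\sqrt{v_i}$. Since $m_i\le1$, the $i$th term has conditional mean at least $\rho(\tau)c_\xi\sqrt{v_i}$. Its conditional second moment is at most $C\sqrt{v_i}$, because $m_i\ln^2m_i$ is bounded and vanishes outside a set of length $C\sqrt{v_i}$.

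The martingale part of the sum therefore has variance $O(\sum_i\sqrt{K_{ii}})$. Apply Chebyshev's inequality to it, and Markov's inequality to the sum over $i$ of the first quantity in (21). For any $c'\in(c,c_\xi)$, uniformly in the scene,

$$
\Pr\left(Q(S\mid X)>e^{-R}\right)\to0,\qquad R=c'\rho(\tau)\sum_i\sqrt{K_{ii}}. \tag{22}
$$

### D. Coding

Let the key be a uniformly random function $\mathsf h:\mathbb Z^n\to\{1,\dots,L\}$. The receiver outputs $\mathsf h(S)$.

Given $x$ and $\mathsf h$, let $r$ be the law of $\mathsf h(S)$ under $Q(\cdot\mid x)$. The sender couples the uniform message maximally with a variable $J'\sim r$. It then draws $S$ from $Q(\cdot\mid x)$ conditioned on $\mathsf h(S)=J'$. Given $x$ and $\mathsf h$, the stego object has law exactly $Q(\cdot\mid x)$. The security bound therefore holds, even if $\mathsf h$ is public.

The error probability is the total variation distance between $r$ and the uniform law. Split $Q(\cdot\mid x)$ into atoms larger than $e^{-R}$ and the remainder. The remainder contributes to each value of $r$ a variable with variance at most $e^{-R}/L$, and these $L$ variables have equal means. Thus the mean error is at most
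$$
\Pr\left(Q(S\mid X)>e^{-R}\right)+\tfrac12\sqrt{Le^{-R}}.
$$
By (22), this tends to zero for $L=\lceil e^{(c/c')R}\rceil$. Proposition 1 follows. ∎

## VII. Relationship to the SRL

The next theorem extends the three-quarters law to a class of non-Gaussian covers. It also shows that the departure from the SRL is due to the precover.

**Theorem 3.** *Let $Z=Z_0+Z_1$, where $Z_1\sim\mathcal N(0,\tau I)$ is independent of $Z_0$ and $\tau>0$ is fixed.*

1. *For every distribution of $Z_0$, a payload of $(1-o(1))\,c_*\rho(\tau)\sqrt\tau\,\delta^{1/4}n^{3/4}$ is achievable.*
2. *Suppose $Z_0=0$, or $Z_0$ has a Gibbs density proportional to $e^{-\mathcal E(z)}$ with $\nabla^2\mathcal E\succeq c_0I$ for a fixed $c_0>0$. Then every achievable payload is $O(n^{3/4})$.*
3. *Under the assumption of part 2), a sender who sees only $[X]$ is limited to a payload of $O(\sqrt n\ln n)$.*

*Proof.* For part 1), use the stegosystem of Theorem 1 for $\Sigma=\tau I$. It satisfies (1) for each scene $\theta+Z_0$, and (1) is preserved by averaging over $Z_0$.

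For part 2), absorb the mean of $Z_0$ into the scene. By Caffarelli's theorem [21], a density of the stated form is the image of a standard Gaussian under a $c_0^{-1/2}$-Lipschitz map. The vectors $Z_1$ and $U$ are also Lipschitz images of standard Gaussians, with constants independent of $n$. So $\mathbb E|\tilde Z|\le C\sqrt n$, and by Gaussian concentration $\Delta=|\tilde Z|-\mathbb E|\tilde Z|$ is sub-Gaussian with a constant independent of $n$. Moreover,
$$
|\tilde Z|^2-\mathbb E|\tilde Z|^2\le C\sqrt n\,|\Delta|+\Delta^2.
$$
Thus the logarithm in (4) is bounded for $B=I/\sqrt n$, and $\sum_ik_i=O(\sqrt n)$. Now (3), (6) and the Cauchy–Schwarz inequality give part 2).

For part 3), $M$ and $U$ are independent given $[X]$. The density of $X$ is $(1-o_V(1))V^{-n}$ on all cells inside the box at distance at least $\sqrt V$ from its boundary. Hence $\mathbb E[U\mid[X]]\to0$ in $L^2$, and
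$$
\mathbb E|M|^2=\sum_ik_i-2\,\mathbb EM^TU=O(\sqrt n).
$$
Apply (5) with $u=0$ and $t=\frac12\ln n$. Since $\ell_t(0)\le3e^{-t}$, we obtain $H(M)=O(\sqrt n\ln n)$. Part 3) follows from (3). ∎

## VIII. Bound Interpretation

Appendix B evaluates $\Psi$ in two cases:
$$
\Psi=\Big(\sum_i\sigma_i^{4/3}\Big)^{3/4}\ \text{ for }\Sigma=\operatorname{diag}(\sigma_i^2),\qquad\Psi=\big(n\|\Sigma\|_F\big)^{1/2}\ \text{ for stationary noise}.
$$
For white noise, (9) is approximately $2.565\,\sigma\,\delta^{1/4}n^{3/4}$ nats. As an illustration of scale, take $n=512^2$, $\sigma=4$ and $\delta=0.02$. This leading term is then about $0.25$ bits per element, while $\sqrt{\delta n}$ is about $0.0004$ bits per element.

For long-range correlation, consider the nearest-neighbour Gaussian Markov random field on a $\sqrt n\times\sqrt n$ torus whose precision matrix is the graph Laplacian plus $I/n$. Its spectrum is of order $1/|\omega|^2$ at nonzero frequencies, close to that observed in natural images [22]. Its eigenvalues are of order $n/j$, so Theorem 2 gives a maximum payload of $n^{5/6+o(1)}$.

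## IX. Discussion

In the regime of (9), the results have three consequences for design.

- **Correlation helps the sender.** Among stationary noises of a given variance, white noise has the smallest payload.
- **The covariance to imitate is $2\Sigma B\Sigma$.** It is proportional to $\Sigma^2$ for stationary noise, and to $\operatorname{diag}(\sigma_i^{8/3})$ for independent elements. By (6), the covariance $2\sqrt{\delta/n}\,\Sigma$ of [1], used as a dither, attains at most a fraction $(\operatorname{tr}\Sigma/(\sqrt n\|\Sigma\|_F))^{1/2}$ of the stationary optimum. This fraction can be arbitrarily small.
- **A simple statistic suffices for the converse.** It is the weighted energy $\sum_i\beta_i(S_i-\theta_i)^2$, however the noise is correlated.

The results also have limits. The precover is known exactly, the range of values is unbounded, and the noise distribution does not depend on the scene. At a fixed noise level, Theorem 1 brackets the constant but does not determine it. Theorem 2 determines only the exponent. No claim is made about the complexity of the encoder.

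## X. Conclusion

The secure payload was studied for a sender who holds the precover and must be undetectable for every scene. First, it grows as $n^{3/4}$ for well-conditioned Gaussian noise of bounded variance, and for uniformly convex Gibbs fields in white Gaussian noise. Second, its constant was found for finely quantized Gaussian noise under the eigenvalue conditions of Theorem 1. Third, for the stationary power-law spectra of Theorem 2, its exponent rises from $3/4$ to $5/6$. These converses hold for every embedding method.

## Appendix A: Proof of (18)

Write $x=s-z_i$. Since $f_{y_i}$ is supported in $[-1,1]$,
$$
p_i(s)\ge\varphi(x)\,e^{-(|x|+1/2)/\tau}.
$$
For complex $w$ with $|w|\le b$, where $b\ge1$,
$$
|\varphi(x-w)|\le\varphi(x)\,e^{(b|x|+b^2/2)/\tau}.
$$
The sum of $\varphi$ over any translate of $\mathbb Z$ is at most $1+(2\pi\tau_0)^{-1/2}$. Completing the square therefore gives $\sum_s\varphi(x)e^{t|x|}\le Ce^{t^2\tau/2}$ for $t\ge0$. With $t=(2b+1)/\tau$,
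$$
\sum_s\frac{|\varphi(x-w)|^2}{p_i(s)}\le Ce^{6b^2/\tau}.
$$
For real $|w|\le1$, apply Cauchy's integral formula on the circle of radius $\sqrt{l\tau}$ about $w$. There $b^2\le2+2l\tau$, so
$$
\frac{\|G_i^{(l)}(w)\|_i}{l!}\le C(l\tau)^{-l/2}e^{6/\tau_0+6l}.
$$
This is (18). ∎

## Appendix B: Properties of $\Psi$

With $B=\operatorname{diag}\beta$, the double sum in (7) is $\operatorname{tr}(B\Sigma B\Sigma)=\|B^{1/2}\Sigma B^{1/2}\|_F^2$. Hence $\Psi$ is monotone in the semidefinite order, and $\Psi(t\Sigma)=\sqrt t\,\Psi(\Sigma)$.

For diagonal $\Sigma$, Hölder's inequality gives
$$
\sum_i\sigma_i^{4/3}\le\Big(\sum_i\frac1{\beta_i}\Big)^{2/3}\Big(\sum_i\sigma_i^4\beta_i^2\Big)^{1/3},
$$
with equality at $\beta_i=\sigma_i^{-4/3}$. This proves the diagonal formula, and in particular $\Psi(I)=n^{3/4}$. Then (8) follows from $\lambda_nI\preceq\Sigma\preceq\lambda_1I$ and $\Sigma\preceq\tilde\Sigma\preceq(1+1/(12\lambda_n))\Sigma$.

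For stationary $\Sigma$, the matrix with entries $(\Sigma_{ij})^2$ is positive semidefinite and has the constant vector as an eigenvector. So the double sum is at least $(\sum_i\beta_i)^2\|\Sigma\|_F^2/n^2$. Also $(\sum_i\beta_i)(\sum_i1/\beta_i)\ge n^2$. Both are equalities for constant $\beta$, which proves the stationary formula.

For general $\Sigma\succ0$, the objective in (7) is invariant under scaling of $\beta$. Normalize so that $\operatorname{tr}(B\Sigma B\Sigma)=\delta$. This set is bounded and the objective diverges as any $\beta_i\to0$, so a minimizer exists. Differentiating the logarithm of the objective gives

$$
\beta_i^2\,(\Sigma B\Sigma)_{ii}=\frac{\delta}{\sum_j1/\beta_j}\quad\text{for every }i. \tag{23}
$$

Now $\lambda_n^2\beta_i\le(\Sigma B\Sigma)_{ii}\le\lambda_1^2\beta_{\max}$. Comparing (23) at the largest and smallest $\beta_i$ gives $\lambda_n^2\beta_{\max}^3\le\lambda_1^2\beta_{\min}^2\beta_{\max}$, that is, $\beta_{\max}\le\kappa\beta_{\min}$. Since $\delta\ge n\lambda_n^2\beta_{\min}^2$,

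$$
\lambda_1\beta_{\max}\le\kappa^2\sqrt{\delta/n}. \tag{24}
$$

The same argument applies to $\tilde\Sigma$, whose condition number is at most $\kappa$. ∎

## References

[1] H. Y. El-Arsh, A. Abdelaziz, A. Elliethy, H. A. Aly, and T. A. Gulliver, "Information-theoretic bounds for steganography in multimedia," arXiv:2207.04521, 2022.

[2] C. Cachin, "An information-theoretic model for steganography," *Inf. Comput.*, 2004.

[3] T. Filler, A. D. Ker, and J. Fridrich, "The square root law of steganographic capacity for Markov covers," *Proc. SPIE*, 2009.

[4] A. D. Ker, "The square root law of steganography: Bringing theory closer to practice," *Proc. ACM IH&MMSec*, 2017.

[5] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[6] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

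[7] C. Bouette, L. Luzzi, and L. Wang, "Covert communication over two types of additive noise channels," arXiv:2303.11697, 2023.

[8] C. Bouette, L. Luzzi, and L. Wang, "Covert communication over additive-noise channels," arXiv:2402.16475, 2024.

[9] Y. Wang and P. Moulin, "Perfectly secure steganography: Capacity, error exponents, and code constructions," *IEEE Trans. Inf. Theory*, 2008.

[10] V. Sedighi, R. Cogranne, and J. Fridrich, "Content-adaptive steganography by minimizing statistical detectability," *IEEE Trans. Inf. Forensics Security*, 2016.

[11] J. Fridrich, M. Goljan, and D. Soukal, "Perturbed quantization steganography," *Multimedia Systems*, 2005.

[12] T. Denemark and J. Fridrich, "Model based steganography with precover," *Proc. IS&T Electronic Imaging*, 2017.

[13] J. Butora and P. Bas, "Side-informed steganography for JPEG images by modeling decompressed images," arXiv:2211.05530, 2022.

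[14] P. Bas, "Natural steganography: Cover-source switching for better steganography," arXiv:1607.07824, 2016.

[15] Q. Giboulot, P. Bas, and R. Cogranne, "Multivariate side-informed Gaussian embedding minimizing statistical detectability," *IEEE Trans. Inf. Forensics Security*, 2022.

[16] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[17] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, 1993.

[18] A. R. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," *Proc. NeurIPS*, 2018.

[19] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," *Proc. ACM STOC*, 1989.

[20] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," *Proc. Allerton Conf.*, 2010.

[21] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, 2000.

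[22] D. L. Ruderman and W. Bialek, "Statistics of natural images: Scaling in the woods," *Phys. Rev. Lett.*, 1994.
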